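# Model Checking HyperLTL: Exact Complexity for Every Quantifier Prefix and Interaction Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The space needed to model check a temporal hyperproperty is bounded by a tower of exponentials that grows with each quantifier alternation. This bound ignores which paths the formula actually compares. We record these comparisons in a graph, and compute from the graph and the quantifier prefix a number $d$, the *interaction depth*. For prenex formulas (HyperLTL) and finite Kripke structures, model checking is $(d-1)$-EXPSPACE-complete for **every** prefix and **every** graph. The upper bound needs no limit on the number of variables or alternations, and the lower bound holds on a two-state structure. The interaction depth equals the number of quantifier blocks for complete graphs, and can be arbitrarily smaller for other graphs. We also determine, for every prefix and graph, the complexity in the size of the system. Finally, we extend the upper bound in terms of interaction depth to HyperCTL\*, where depth 1 yields a PSPACE fragment containing CTL\*.

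## 1 Introduction

Many requirements in security and coding theory are hyperproperties [19]: they constrain how the executions of a system relate to each other. Finkbeiner, Rabe and Sánchez [1] showed that such requirements can be specified in CTL\* with path variables and verified automatically. Their logic is now called HyperCTL\*, and its prenex fragment HyperLTL [2]. Their main theorem states that model checking at alternation depth $k$ is complete for space bounded by a tower of $k-1$ exponentials. In the form established later, HyperLTL with $k$ quantifier blocks is $(k-1)$-EXPSPACE-complete [3, 4].

Alternation alone is a coarse explanation of this cost. CTL\* permits any number of alternations and stays in PSPACE, and the search for efficient fragments between the two extremes is posed as an open problem in [1]. The hardness proof for $k$ blocks allows every path to be compared with every other path. A specification may instead compare only some pairs of paths, and combine the outcomes with Boolean connectives.

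In this paper we determine exactly how much such a restriction saves. The *shape* of a prenex formula consists of its quantifier prefix and a graph that joins two variables when they occur under a common temporal operator. We define a simple operation on graphs, and call the number of applications needed to reach the empty graph the *interaction depth* $d$ of the shape. For every shape, model checking is $(d-1)$-EXPSPACE-complete. The known classification by quantifier blocks is the case of the complete graph.

Some consequences are unexpected. If only existential paths are compared, the problem is in EXPSPACE however often the quantifiers alternate. If universal paths may also be compared with each other, it is nonelementary, even when no universal path is ever compared with an existential one. For each fixed formula of this second kind, the problem is nevertheless in NLOGSPACE.

Section 2 defines the interaction depth, and Section 3 compares it with earlier measures. Section 4 proves the classification, both with the formula as part of the input and for fixed formulas. Section 5 treats quantifiers under temporal operators, for which we obtain an upper bound only. Section 6 lists open problems.

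## 2 Interaction Depth

### 2.1 Preliminaries

A Kripke structure $K$ has finitely many states, an initial state, a total transition relation, and a labeling of states with sets of atomic propositions. HyperCTL\* formulas over these propositions are given by
$$\varphi ::= a_\pi \mid \neg\varphi \mid \varphi\vee\varphi \mid \bigcirc\varphi \mid \varphi\,\mathcal U\,\varphi \mid \exists\pi.\,\varphi ,$$
with the usual derived operators $\wedge,\Diamond,\Box,\mathcal R,\forall$. The formula $a_\pi$ says that $a$ holds at the current position of path $\pi$. Temporal operators advance all paths together. A quantifier ranges over the paths from the current state of the most recently quantified path, or from the initial state if there is no such path.

A *prenex* formula is a closed formula $Q_1\pi_1\dots Q_n\pi_n.\,\psi$ with $n\ge1$ and $\psi$ quantifier-free. A *block* is a maximal run of equal quantifiers. We identify $\pi_s$ with the number $s$, and call $s$ existential or universal according to $Q_s$.

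Let $\exp_0(N)=N$ and $\exp_{r+1}(N)=2^{\exp_r(N)}$. The class $r$-EXPSPACE consists of the problems decidable in space $\exp_r(\mathrm{poly}(N))$, so 0-EXPSPACE is PSPACE. Hardness refers to polynomial-time reductions, and for NLOGSPACE to logspace reductions.

### 2.2 Shapes

All graphs are undirected, have their vertices in $\{1,\dots,n\}$, and have a loop at every vertex.

A *shape* is a pair $P=(Q_1\dots Q_n,G)$, where $G$ is a graph on $\{1,\dots,n\}$. A prenex formula *has shape* $P$ if it has this prefix and any two variables that occur in the scope of a common temporal operator are adjacent in $G$. Boolean connectives outside temporal operators are unrestricted.

For a vertex $w$ of a graph $H$, let $\mathrm{cone}_H(w)$ be the set of vertices reachable from $w$ using only vertices $\ge w$. If $y\in\mathrm{cone}_H(w)$, then $\mathrm{cone}_H(y)\subseteq\mathrm{cone}_H(w)$.

For the graph $G$ of the shape, write $s\preceq t$ if $t\in \mathrm{cone}_G(s)$. This is a partial order contained in $\le$. A *chain* is a set that is linearly ordered by $\preceq$. Every clique of $G$ is a chain. So is every set $\{s: s\preceq t\}$: if $s\le s'$ both belong to it, then $s$ reaches $s'$ by way of $t$.

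**Definition 1 (Interaction depth).** Fix a shape $P$. A vertex $w$ of a graph $H$ *sees* a variable $s$ if $w\ge s$ and $\mathrm{cone}_H(w)$ contains some $y\succeq s$.

The graph $\partial H$ joins $s$ and $t$ if some existential vertex of $H$ sees both, and some universal vertex of $H$ sees both. The case $s=t$ defines the vertices of $\partial H$.

Let $G_0$ be the complete graph on $\{1,\dots,n\}$, and let $G_{j+1}=\partial G_j$. The *interaction depth* $d(P)$ is the least $d$ such that $G_d$ has no vertices.

Informally, two variables are adjacent in $G_j$ if a formula of polynomial size in $N$ can compare $\exp_j(N)$ bits of their paths. Boolean connectives compare $N$ bits of any two paths, which is why $G_0$ is complete.

Adding edges to $G$ can only enlarge each $G_j$. The interaction depth of a formula is that of its shape with the fewest edges.

For fixed formulas we need a second parameter. Let $c(P)$ be the largest $c$ for which there are $x_1\prec\dots\prec x_c$ with alternating quantifiers.

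**Lemma 2.**

1. If $t$ is a vertex of $G_j$ and $s\preceq t$, then $s$ is a vertex of $G_j$ and is adjacent to $t$.
2. If $t$ is a vertex of $G_{j+1}$, then $G_j$ has a vertex $y\succeq t$ in a later block than $t$.
3. If $s\preceq t$ are vertices of a graph $H$ and $Q_s\ne Q_t$, then $s$ is a vertex of $\partial H$.

*Proof.* (1) This is trivial for $j=0$. For $j>0$, every vertex that sees $t$ also sees $s$.

(2) Some $w$ with $Q_w\ne Q_t$ sees $t$. Its whole cone lies in later blocks than $t$.

(3) Both $s$ and $t$ see $s$. ∎

Suppose the prefix has $k$ blocks, and let $b$ be the largest number of blocks met by a connected component of $G$. Iterating parts 3 and 2 gives
$$c(P)\le d(P)\le b\le k .$$
In particular $d(P)$ is well defined and computable in polynomial time. If $G$ is complete, all four numbers are equal.

### 2.3 Examples

**Depth one.** We have $d(P)=1$ exactly when every edge of $G$ lies within a block. In that case $b=1$. Conversely, suppose an edge joins $s<t$ in different blocks. Choose $w$ with $s<w\le t$ and $Q_w\ne Q_s$. Then $s$ and $w$ both see $s$ in $G_0$, so $G_1$ is nonempty.

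For instance, let $\pi=_O\pi'$ say that two paths always agree on the propositions in $O$, and consider
$$\forall\pi_1\forall\pi_2\exists\pi_3\exists\pi_4.\ \Box(\neg h_{\pi_3}\wedge\neg h_{\pi_4})\wedge\bigwedge_i\big(\pi_1=_{O_i}\pi_2\leftrightarrow\pi_3=_{O_i}\pi_4\big).$$
It says that, whichever set of observers can tell two runs apart, the same set arises for two runs without the secret input $h$. The formula has an alternation, but its interaction depth is 1.

**Only existential paths are compared.** Suppose no universal variable has a neighbor other than itself. By Lemma 2(2), $G_1$ has no universal vertex. Hence $G_2$ is empty and $d(P)\le2$.

**Separated quantifiers.** Take $k$ strictly alternating quantifiers and the edges $\{i,i+2\}$. Then $c(P)=1$. Suppose $G_j$ is complete on $\{1,\dots,m\}$. For $s\le t\le m-2$, both $t$ and $t+1$ see $s$ and $t$. The vertices $m-1$ and $m$ disappear by Lemma 2(2). So $G_{j+1}$ is complete on $\{1,\dots,m-2\}$, and $d(P)=\lceil k/2\rceil$.

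**Interleaving matters.** Take the edges $xy$, $yy'$, $uu'$, and the two prefixes
$$\exists x\,\forall u\,\exists u'\,\exists y\,\forall y'\qquad\text{and}\qquad \exists x\,\forall u\,\exists y\,\forall y'\,\exists u'.$$
They agree on each component of $G$, and in both cases $G_1$ has the vertices $x,u,y$. For the first prefix, $u$ and $y$ are not adjacent in $G_1$, and $d=2$. For the second, $G_1$ is a triangle, $G_2$ consists of $x$, and $d=3$.

## 3 Related Measures

**Alternation depth.** The bounds of [1] were developed further in [2, 3, 4]; see [8] for a survey. We will use the following upper bound from [3, 4]. For a fixed prenex formula with $k$ blocks, model checking is in NLOGSPACE if $k=1$, and in $(k-2)$-EXPSPACE if $k\ge2$.

Bozzelli, Maubert and Pinchinat [5] give tight bounds in terms of a *strong* alternation depth, which also accounts for temporal operators between quantifiers. On prenex formulas it counts blocks. None of these measures depends on which variables are compared.

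**Other restrictions.** Bonakdarpour and Finkbeiner [6] obtain PSPACE upper bounds for tree-shaped and acyclic structures. Mascle and Zimmermann [7] show that forbidding nested temporal operators leaves model checking nonelementary. Our upper bounds restrict neither the finite structure nor the temporal depth.

**Variable interaction in first-order logic.** The idea of replacing alternation by interaction is closest to the work of Voigt [10] on the separated fragment [9], in which universal and non-leading existential variables share no atom. He proves that satisfiability is $k$-NEXPTIME-complete when connected sets of such existential variables meet at most $k$ blocks. That parameter resembles $b$ above. The examples show that $b$ does not determine $d$.

Shapes are the prefixed graphs of Chen and Dalmau [11], who use them to classify the tractable classes of quantified conjunctive queries on finite relational structures; see also [12].

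**Techniques.** Our upper bound uses the classical operations of moving quantifiers and eliminating variables. Our lower bound uses iterated counters in the style of Stockmeyer [13] and of Sistla, Vardi and Wolper [14]. Bitwise comparison of variables that share no atom appears in [10]. Our contribution is the sequence $G_0,G_1,\dots$ and the proof that it governs both bounds for every shape.

## 4 Model Checking

As in [1], let $K_2$ be the structure with two states, all four transitions, and one proposition $a$ that holds only in the non-initial state.

**Theorem 3.** Let $d\ge1$.

1. Model checking prenex formulas of interaction depth at most $d$ is in $(d-1)$-EXPSPACE, with both the structure and the formula as input.
2. For every shape $P$ with $d(P)=d$, model checking formulas of shape $P$ is $(d-1)$-EXPSPACE-hard, already on $K_2$.

With the space hierarchy theorem this gives an unconditional dichotomy.

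**Corollary 4.** Let $\mathcal P$ be any set of shapes. The prenex formulas with a shape in $\mathcal P$ can be model checked in elementary time if and only if $d$ is bounded on $\mathcal P$.

### 4.1 The upper bound

We work with first-order formulas whose variables range over infinite words over $\{0,1\}^m$, where $m$ is given in unary. An *atom* is an LTL formula over the bits of some variables, a nondeterministic Büchi automaton that reads some variables synchronously, or the negation of such an automaton. A *word sentence* is a closed formula built from atoms with $\wedge,\vee,\exists,\forall$, in which each variable is bound once.

Each atom, and its negation, has a Büchi automaton whose states have polynomially many bits and which can be explored in polynomial space [15, 16]. Taking products and projections, we obtain the following fact.

> **(F)** Let $\alpha_1,\dots,\alpha_l$ be atoms. A formula $\exists\bar X.\bigwedge_i\alpha_i$ or $\forall\bar X.\bigvee_i\alpha_i$ of size $N$ can be converted into a single atom in time $2^{\mathrm{poly}(N)}$. If it is closed, it can be evaluated in space $\mathrm{poly}(N)$.

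Fix a shape. A *$j$-sentence* is a word sentence in which each variable $X$ has a *sort* $|X|\in\{1,\dots,n\}$, subject to three conditions.

- **(A1)** $|X|$ is a vertex of $G_j$, and $X$ is bound by $Q_{|X|}$.
- **(A2)** If $X$ is free in a subformula $QY.\chi$, then $|Y|\in\mathrm{cone}_{G_j}(|X|)$.
- **(A3)** The sorts occurring in an atom form a chain.

Many variables may have the same sort. We count the shape as part of the size of a $j$-sentence.

**Lemma 5.** Let $\Phi$ be a $j$-sentence of size $N$.

1. If $G_{j+1}$ is empty, then $\Phi$ can be evaluated in space $\mathrm{poly}(N)$.
2. An equivalent $(j+1)$-sentence can be computed in time $2^{\mathrm{poly}(N)}$.

The polynomials are independent of the shape.

*Proof.* **Step 1: groups.** The *nodes* of $\Phi$ are its quantified subformulas and its occurrences of atoms. We identify a quantified subformula with the variable it binds. If a node has free variables, its *parent* is the one that is bound innermost.

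Any other free variable of a node is also free in its parent. So all free variables of a node are among its ancestors. By (A2), if a variable $Y$ is a descendant of $X$, then $|Y|\in\mathrm{cone}_{G_j}(|X|)$, and in particular $|Y|\ge|X|$.

A *group* is a maximal set of variables that have the same quantifier and are connected by parent edges. Each group has a top variable. The *members* of a group $\beta$ are the atoms whose parent is in $\beta$, and the groups whose top variable has its parent in $\beta$. We add an existential group $\varepsilon$ without variables, whose members are the atoms and groups without a parent. Groups and atoms now form a tree with root $\varepsilon$.

**Step 2: interfaces.** The *interface* $I(\gamma)$ of a group $\gamma$ is the set of variables that belong to a proper ancestor of $\gamma$ and occur in an atom below $\gamma$. We claim:

$$\text{the sorts of the variables in } I(\gamma) \text{ are pairwise adjacent vertices of } G_{j+1}. \tag{1}$$

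Assume $I(\gamma)\neq\emptyset$. Let $W$ be the top variable of $\gamma$ and let $V$ be its parent. These two variables have different quantifiers.

Let $X\in I(\gamma)$ occur in the atom $\alpha$ below $\gamma$, and let $Y$ be the parent of $\alpha$. The variable $X$ is an ancestor of $\alpha$ above $\gamma$, so it is $V$ or an ancestor of $V$. Hence $|X|\le|V|\le|W|$. The variable $Y$ is $W$ or a descendant of $W$, so $|Y|$ lies in the $G_j$-cones of both $|V|$ and $|W|$. By (A3), $|X|\preceq|Y|$.

Thus $|V|$ and $|W|$ both see $|X|$ in $G_j$. This holds for all $X\in I(\gamma)$, which proves (1).

**Step 3: separating the groups.** We first gather the quantifiers of each group at its top variable. Suppose the innermost free variable of $Q\bar Y.\chi$ belongs to a tuple $\bar X$ bound by the same quantifier $Q$. Then
$$Q\bar X.\,E[\,Q\bar Y.\chi\,]\ \equiv\ Q\bar X\bar Y.\,E[\chi].$$
Indeed, the context $E$ is monotone and binds no free variable of $\chi$. Once the outer variables are fixed, it acts on the truth value in its hole as a constant or as the identity.

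This rewriting only contracts one edge of the tree of quantifier tuples. The nodes that acquire free variables from $\bar Y$ already had a free variable in $\bar X$.

After all such steps, each group $\beta$ is a subformula $Q\bar X_\beta.\chi_\beta$, and $\varepsilon$ is the whole sentence. The body $\chi_\beta$ is a positive Boolean combination $b_\beta$ of members of $\beta$ and members of its proper ancestors.

Let $\sigma$ assign truth values to the members of the proper ancestors of $\beta$. Let $\tau$ range over the truth assignments to the members of $\beta$, and write $\sigma\tau$ for the union. Put $T(\alpha,\cdot)=\alpha$ for atoms. For existential and universal groups respectively, put
$$T(\beta,\sigma)=\bigvee_{\tau:\ b_\beta(\sigma\tau)=1}\exists\bar X_\beta.\bigwedge_{\iota:\ \tau(\iota)=1}T(\iota,\sigma\tau),$$
$$T(\beta,\sigma)=\bigwedge_{\tau:\ b_\beta(\sigma\tau)=0}\forall\bar X_\beta.\bigvee_{\iota:\ \tau(\iota)=0}T(\iota,\sigma\tau).$$

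For a group or atom $\iota$, let $\iota[\sigma]$ be obtained from $\iota$ by replacing the maximal proper subformulas that lie in the domain of $\sigma$ with their values. We show $T(\beta,\sigma)\equiv\beta[\sigma]$ by induction from the leaves. By duality, assume that $\beta$ is existential. By induction, we may replace each $T(\iota,\sigma\tau)$ with $\iota[\sigma\tau]$.

Fix values for $\bar X_\beta$ and the outer variables. For each member $\iota$ of $\beta$, let $\tau^*(\iota)$ be the truth value of $\iota[\sigma]$. This is also the truth value of $\iota[\sigma\tau^*]$, because a member of $\beta$ that occurs inside $\iota$ depends on no variable that $\iota$ binds around it. The body of $\beta[\sigma]$ has the value $b_\beta(\sigma\tau^*)$. If this value is 1, then $\tau^*$ yields a true disjunct.

Conversely, suppose that $b_\beta(\sigma\tau)=1$ and that $\iota[\sigma\tau]$ holds whenever $\tau(\iota)=1$. We show $\tau\le\tau^*$ by induction on the length of $\iota$. Let $\tau(\iota)=1$. The formula $\iota[\sigma\tau]$ depends monotonically on $\tau$, and only on its values at shorter members. Hence $\iota[\sigma\tau^*]$ holds, that is, $\tau^*(\iota)=1$. It follows that $b_\beta(\sigma\tau^*)=1$, as required.

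Therefore $\Phi\equiv T(\varepsilon,\emptyset)$. The copies of the tuple $\bar X_\beta$ in this sentence are indexed by the assignments $\sigma\tau$, so there are at most $2^N$ of them, and the total size is $2^{O(N)}$. We rename the copies apart and keep their sorts. By construction, the free variables of $T(\gamma,\sigma)$ lie in $I(\gamma)$.

If $G_{j+1}$ is empty, then all interfaces are empty by (1). Each disjunct of an existential $T(\beta,\sigma)$ is then equivalent to a conjunction of sentences $T(\gamma,\sigma\tau)$ and one closed formula as in (F). Universal groups are dual. We evaluate $T(\varepsilon,\emptyset)$ recursively without writing it down, storing one assignment $\tau$ per level. This proves part 1.

**Step 4: removing variables.** For part 2 we transform the subformulas $\exists\bar X_\beta.\bigwedge_\iota T(\iota,\sigma\tau)$ from the leaves upwards, without adding free variables. Universal groups are treated dually.

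Call a variable *obsolete* if its sort is not a vertex of $G_{j+1}$. By (1), an obsolete variable that is free in one of the conjuncts belongs to $\beta$, and all conjuncts in which it is free are atoms.

Choose an obsolete $Y\in\beta$ of largest sort. Remove it from $\bar X_\beta$, and replace the atoms $\alpha_i$ that contain it with the single atom $\exists Y.\bigwedge_i\alpha_i$. By Lemma 2(1), every variable of sort $\succeq|Y|$ is obsolete. By (A3) and the choice of $Y$, all sorts in the $\alpha_i$ are therefore $\preceq|Y|$. So the new atom satisfies (A3).

Repeat this until no obsolete variable remains. Each resulting atom is a projection of a conjunction of at most $N$ atoms of $\Phi$. By (F) it can be built in time $2^{\mathrm{poly}(N)}$.

**Step 5: restoring (A2).** The sorts of the free variables of each conjunct are now pairwise adjacent in $G_{j+1}$. For atoms this follows from (A3) and Lemma 2(1), and for the other conjuncts from (1).

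Process the remaining variables of $\beta$ in order of decreasing sort. To process $Y$, replace the current conjuncts in which $Y$ is free with their conjunction under $\exists Y$.

Suppose $X$ is free in this new subformula. Then $X$ is linked to $Y$ by a sequence of variables in which consecutive ones were free in a common conjunct at the start of Step 5, and in which all inner ones were processed before $Y$. Moreover $|X|\le|Y|$, since $X$ is either processed after $Y$ or belongs to $I(\beta)$. The sorts along the sequence form a walk in $G_{j+1}$ through vertices $\ge|X|$. This is (A2) for $j+1$.

Conditions (A1) and (A3) hold by Step 4. ∎

*Proof of Theorem 3(1).* Encode a path as a word with one bit per state and one bit per proposition. An LTL atom $\mathit{path}(X)$ of polynomial size says that $X$ encodes a path of $K$ from the initial state.

Write the quantifier-free part of the given formula as a positive Boolean combination of atoms, each of which is a proposition, a maximal temporal subformula, or the negation of one of these. Relativize each quantifier to $\mathit{path}$, and give the variable for $\pi_s$ the sort $s$. The result is a 0-sentence, since $G_0$ is complete and the sorts in each atom form a clique of $G$.

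Apply Lemma 5(2) $d-1$ times. This gives a $(d-1)$-sentence of size $\exp_{d-1}(\mathrm{poly}(|K|+|\varphi|))$. Since $G_d$ is empty, Lemma 5(1) evaluates it in space polynomial in this size. ∎

### 4.2 The lower bound

Fix a shape $P$. A *track* is a variable over $\{0,1\}^\omega$ with a sort in $\{1,\dots,n\}$. An LTL formula over tracks is a *chain atom* if its sorts form a chain. It is an *edge atom* if its sorts are contained in one edge or loop of $G$. Every first-order condition on tracks over $(\mathbb N,<)$ can be written in LTL [17]. We use this fact only for conditions that do not depend on the input of the reduction.

A *$v$-formula* has the form
$$Q_v\bar Z_v\ Q_{v+1}\bar Z_{v+1}\cdots Q_n\bar Z_n.\ \Psi .$$
Here $\bar Z_u$ is a possibly empty tuple of tracks of sort $u$, all free tracks have sort at most $v$, and $\Psi$ is a Boolean combination of chain atoms. A relation on tracks of given sorts is *testable at $v$* if both it and its complement are defined by $v$-formulas.

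We use three closure rules.

**(T1)** Relations testable at $v$ are closed under Boolean operations. A relation testable at $v$ is also testable at $u\le v$ if all its arguments have sort at most $u$. The first statement follows by merging prefixes, and the second by adding empty tuples.

**(T2)** Let $\Gamma(\bar X,\bar Z)$ and $R(\bar X,\bar Z)$ be testable at $v$, with $\bar Z$ of sort $v$. Suppose that for every $\bar X$ some $\bar Z$ satisfies $\Gamma$, and that all such $\bar Z$ give $R$ the same truth value. Then this value, as a relation in $\bar X$, is testable at $v$. It equals both $\exists\bar Z(\Gamma\wedge R)$ and $\forall\bar Z(\Gamma\to R)$, and one of these uses $Q_v$. The same applies to $\neg R$.

**(T3)** Let the sorts of $\bar X$ be at most $t$. Let $w,w'\ge t$, with $w$ universal and $w'$ existential. Suppose $R(\bar X,\bar Z)$ is testable at $w$ when $\bar Z$ has sort $w$, and at $w'$ when $\bar Z$ has sort $w'$. Then $\forall\bar Z.R$ is testable at $t$. We use $w$ for the relation itself, and $w'$ for its complement $\exists\bar Z.\neg R$.

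These rules and the next lemma remain valid if only edge atoms are allowed.

**Lemma 6 (Relay).** Let $\approx$ be an equivalence relation on $\{0,1\}^\omega$, and let $H$ be a graph. Suppose that for all adjacent $s<t$ in $H$, the relation $\approx$ between sorts $s$ and $t$ is testable at $t$. Then for every $y\in\mathrm{cone}_H(w)$ there are $w=v_0<\dots<v_l=y$ such that $\approx$ between sorts $v_{i-1}$ and $v_i$ is testable at $v_i$ for each $i\geq1$.

*Proof.* First suppose that $s$ and $t$ are joined by a simple path whose inner vertices all exceed $\max(s,t)$. We show by induction on its length that $X\approx Y$, for sorts $s$ and $t$, is testable at $\max(s,t)$.

For a single edge this is the hypothesis. Otherwise, split the path at its least inner vertex $u$. By induction, $X\approx Z$ and $Z\approx Y$ are testable at $u$, for $Z$ of sort $u$. Apply (T2) with these two relations as $\Gamma$ and $R$, and then (T1).

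Now take a simple path from $w$ to $y$ through vertices $\ge w$. Let $v_{i+1}$ be the least vertex on the part of the path after $v_i$. The $v_i$ increase and end at $y$. All vertices on the path strictly between $v_i$ and $v_{i+1}$ exceed both, so the first part applies. ∎

The next lemma allows us to use chain atoms freely.

**Lemma 7.** From a closed 1-formula $\Phi$ one can compute in polynomial time a prenex formula $\varphi$ of shape $P$ such that $\Phi$ is true if and only if $K_2\models\varphi$.

*Proof.* **Reduction to edge atoms.** Consider an atom with largest sort $y$, and a track $X$ of sort $s\prec y$ in it. Apply Lemma 6 to equality and the graph $G$, with edge atoms only. This gives $s=v_0<\dots<v_l=y$. Put $X_0=X$, introduce fresh copies $X_1,\dots,X_l$ of sorts $v_1,\dots,v_l$, and replace $X$ with $X_l$ in the atom.

Do this for all atoms and tracks, and let $\Phi_{n+1}$ be the resulting quantifier-free part. Each of its atoms has a single sort.

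Let $\bar C_v$ list the copies of sort $v$. Let $\Gamma_v$ be the conjunction of their defining equations $X_i=X_{i-1}$, which is testable at $v$ with edge atoms. For $v=n,\dots,1$, define $\Phi_v$ according to $Q_v$ as
$$\exists\bar Z_v\bar C_v.\,(\Gamma_v\wedge\Phi_{v+1})\qquad\text{or}\qquad\forall\bar Z_v\bar C_v.\,(\neg\Gamma_v\vee\Phi_{v+1}).$$
After merging prefixes, this is a $v$-formula with edge atoms. Every copy is forced to equal its original, so $\Phi_1\equiv\Phi$.

**Encoding in $K_2$.** Pad the prefix so that each sort has exactly $m\geq 1$ tracks. From position 1 on, a path of $K_2$ spells an arbitrary bit sequence. Let $\pi_s$ encode the tracks of sort $s$, with each letter $(b_1,\dots,b_m)$ written as the frame
$$1\,1\,0\;b_1\,0\;b_2\,0\cdots b_m\,0 .$$
On such a path, $f=a_{\pi_s}\wedge\bigcirc a_{\pi_s}$ holds exactly where a frame starts. An LTL formula $\mathit{code}(\pi_s)$ of polynomial size says that $\pi_s$ has this form.

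Translate each atom $\alpha$ into $\bigcirc\alpha'$, where $\alpha'$ is defined recursively as follows.

- The $i$-th track of sort $s$ becomes $\bigcirc^{2i+1}a_{\pi_s}$.
- The operator $\bigcirc$ becomes $\bigcirc^{2m+3}$, and Boolean connectives are kept.
- The formula $\alpha_1\,\mathcal U\,\alpha_2$ becomes $(f\to\alpha_1')\,\mathcal U\,(f\wedge\alpha_2')$, with $f$ taken on one of the paths of the atom.

Finally, relativize each quantifier $Q_s\pi_s$ to $\mathit{code}(\pi_s)$, and move the quantifiers to the front in their given order. Each temporal subformula mentions one variable or two adjacent ones. ∎

We now come to the central step. For $p\ge1$, write $X\approx_pY$ if $X$ and $Y$ agree on their first $p$ positions. Write $\mathrm{Shift}_p(X,Y)$ if $Y(i)=X(i+p)$ for all $i$. A graph $H$ *supports* $p$ if:

- for every vertex $v$ of $H$, the relation $\mathrm{Shift}_p$ on tracks of sort $v$ is testable at $v$; and
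- for all adjacent $s\le t$ in $H$, the relation $\approx_p$ between sorts $s$ and $t$ is testable at $t$.

**Lemma 8.** If $H$ supports $p$, then $\partial H$ supports $p'=p\,2^p$. The new formulas are obtained from the old ones by a fixed number of applications of (T1)–(T3), using additional atoms that do not depend on $p$.

*Proof.* A pair of tracks $A,O$ names a number $\rho(A,O)=ep+o$. Here $e<2^p$ is the number written in binary in the first $p$ positions of $A$. The offset $o$ is the least $i<p$ with $O(i)=1$, or $p-1$ if there is none.

Every number below $p'$ has a name, and $\rho(A,O)$ depends only on the $\approx_p$-classes of $A$ and $O$. Let $M_{A,O}$ be the word that is 1 exactly at the positions congruent to $\rho(A,O)$ modulo $p'$.

*Claim.* Let $w$ see $s$ in $H$, and let $\theta(M,\bar X)$ be an LTL formula. Then $\theta(M_{A,O},\bar X)$ is testable at $w$, for $\bar X$ of sort $s$ and $A,O$ of sort $w$.

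To prove the claim, choose $y\succeq s$ in $\mathrm{cone}_H(w)$. We first treat the case in which $A$ and $O$ have sort $y$. Divide $\mathbb N$ into consecutive *cells* of length $p$. The following conditions determine auxiliary tracks of sort $y$ uniquely. The constant words in them are further tracks of sort $y$, defined by atoms.

1. $B\approx_p10^\omega$ and $\mathrm{Shift}_p(B,B)$. Thus $B$ marks the first position of every cell.
2. $A^*\approx_pA$ and $\mathrm{Shift}_p(A^*,A^*)$, and likewise for $O^*$ and $O$. These tracks repeat the first cell of $A$ and of $O$.
3. $C\approx_p0^\omega$ and $\mathrm{Shift}_p(C,C')$, and each cell of $C'$ holds the binary successor modulo $2^p$ of the same cell of $C$. Thus the $q$-th cell of $C$ holds $q\bmod2^p$.
4. $M(i)=1$ if and only if $C$ and $A^*$ agree on the cell of $i$, and $i$ is the first position of that cell at which $O^*$ is 1 or the cell ends. Thus $M=M_{A,O}$.

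Given $B$, the conditions on cells are first-order and independent of $p$. Since $H$ supports $p$, the conjunction of 1–4 is testable at $y$. Since $s\preceq y$, the formula $\theta(M,\bar X)$ is a chain atom. By (T2), $\theta(M_{A,O},\bar X)$ is testable at $y$.

Now take $w=v_0<\dots<v_l=y$ from Lemma 6, applied to $\approx_p$. Suppose the relation is testable at $v_i$ for names $A',O'$ of sort $v_i$. Let $A,O$ have sort $v_{i-1}$, and apply (T2) with
$$\Gamma=(A\approx_pA')\wedge(O\approx_pO').$$
Since $s\le w\le v_{i-1}$, the resulting relation is testable at $v_{i-1}$ by (T1). Descending to $v_0$ proves the claim.

Let $s\le t$ be adjacent in $\partial H$, and let $X,Y$ have sorts $s,t$. Then
$$X\approx_{p'}Y\iff\forall A,O.\ X(\rho(A,O))=Y(\rho(A,O)).$$
The bit $X(\rho(A,O))$ is the value of $X$ at the first 1 of $M_{A,O}$, and likewise for $Y$. Apply the claim separately to $X$ and to $Y$. By (T1), the equation on the right is testable at every $w$ that sees both $s$ and $t$. There are an existential and a universal such $w$. By (T3), $\approx_{p'}$ is testable at $t$.

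Finally, let $s$ be a vertex of $\partial H$, and let $X,Y$ have sort $s$. Let $\theta(M,X,Y)$ say that $Y(i)=X(i')$ whenever $i<i'$ are consecutive positions at which $M$ is 1. Then $\mathrm{Shift}_{p'}(X,Y)$ is equivalent to $\forall A,O.\ \theta(M_{A,O},X,Y)$. By the claim and (T3), it is testable at $s$. ∎

*Proof of Theorem 3(2).* Fix a deterministic one-tape Turing machine for a language in $(d-1)$-EXPSPACE. Given an input $x$, choose $N\ge|x|+3$, polynomial in $|x|$, such that the machine uses at most $\exp_{d-1}(N)-2$ tape cells.

The graph $G_0$ supports $N$. The relation $\mathrm{Shift}_N(X,Y)$ is the atom $\Box(Y\leftrightarrow\bigcirc^NX)$. The relation $X\approx_NY$ is
$$\bigwedge_{i<N}\big(\bigcirc^iX\leftrightarrow\bigcirc^iY\big),$$
which is a Boolean combination of atoms with one track each. By Lemma 8, $G_{d-1}$ supports some $p\ge\exp_{d-1}(N)$. This graph has a vertex $v$.

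Write the computation as an infinite sequence of configurations. Each starts with a separator $\#$ and is padded with blanks to length $p$, and a halting configuration is repeated forever. There is a fixed function $F$ that computes the letter at position $i+p+1$ from the letters at positions $i,i+1,i+2$.

Represent words over this alphabet by fixed-length tuples of tracks of sort $v$. An atom $\mathrm{Init}_x(\bar I)$ of polynomial size says that $\bar I$ is the initial configuration followed by infinitely many blanks. Consider the conditions
$$\mathrm{Init}_x(\bar I),\qquad \bar W\approx_p\bar I,\qquad \mathrm{Shift}_p(\bar W,\bar W'),\qquad \bar W'(0)=\#,$$
$$\bar W'(i+1)=F\big(\bar W(i),\bar W(i+1),\bar W(i+2)\big)\quad\text{for all } i,$$
where $\approx_p$ and $\mathrm{Shift}_p$ apply track by track. They are testable at $v$ and have exactly one solution, in which $\bar W$ is the computation.

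By (T2), the statement that this $\bar W$ contains an accepting state is testable at $v$. It has no arguments, so it is defined by a closed 1-formula. The number of construction steps depends only on $P$ and the machine. Hence this formula can be computed in polynomial time, and Lemma 7 completes the reduction. ∎

### 4.3 Complexity in the size of the system

When the formula is fixed, its Boolean connectives pass only a constant number of bits between paths. The relevant parameter is then $c(P)$.

**Theorem 9.** Let $P$ be a shape and let $c=c(P)$. For every fixed formula of shape $P$, model checking is in NLOGSPACE if $c=1$, and in $(c-2)$-EXPSPACE if $c\ge2$. For some fixed formula of shape $P$, it is complete for this class.

*Proof.* **Upper bound.** Push the quantifiers inwards in the order $v=n,\dots,1$. For $\exists\pi_v$, put the body into disjunctive normal form, treating maximal temporal and quantified subformulas as indivisible. In each disjunct, apply $\exists\pi_v$ only to the conjuncts in which $\pi_v$ is free. Treat $\forall\pi_v$ dually.

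We show by induction that every free variable of a resulting subformula $Q_w\pi_w.\chi$ is adjacent in $G$ to a vertex of $\mathrm{cone}_G(w)$. If such a subformula is placed under $Q_v\pi_v$, then $\pi_v$ is free in it. So $v\preceq w$ and $\mathrm{cone}_G(w)\subseteq\mathrm{cone}_G(v)$. The quantifier-free formulas placed under $Q_v\pi_v$ mention only neighbors of $v$. This maintains the invariant, and it also shows that nested quantifiers form a chain.

The result is a fixed Boolean combination of sentences that start with a quantifier and have at most $c$ blocks along every branch. Each has a prenex form with at most $c$ blocks. The bound from [3, 4] quoted in Section 3 now applies, and the classes in question are closed under Boolean operations.

**Lower bound.** For $c=1$, the body $\Diamond a_{\pi_1}$ or $\Box\neg a_{\pi_1}$, chosen according to $Q_1$, expresses reachability or its complement. Both problems are NLOGSPACE-complete.

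Let $c\ge2$, and let $x_1\prec\dots\prec x_c$ have alternating quantifiers. Fix a machine for a $(c-2)$-EXPSPACE-complete language. For an input $x$, choose $N$ as before, with $\exp_{c-2}$ in place of $\exp_{d-1}$.

We allow two kinds of *special* atoms, each on tracks of a single sort. One is $\mathrm{Init}_x$. The other, $\mathrm{Res}_N(M)$, says that $M$ marks exactly one residue class modulo $N$. Both are recognized by deterministic safety automata of polynomial size.

The complete graph $H$ on $x_1,\dots,x_{c-1}$ supports $N$. Indeed, as in the proof of Lemma 8, both $\approx_N$ and $\mathrm{Shift}_N$ have the form
$$\forall M.\ \mathrm{Res}_N(M)\to\theta(M,X,Y)$$
for a fixed $\theta$. This $\theta$ is a chain atom whether $M$ has sort $x_{c-1}$ or $x_c$, so (T3) applies.

By Lemma 2(3), $x_1$ is a vertex of $\partial^{c-2}H$. By Lemma 8, this graph supports some $p\ge\exp_{c-2}(N)$. The simulation above, followed by the first half of the proof of Lemma 7, expresses acceptance by a closed 1-formula with edge atoms and special atoms. This formula depends on $x$ only through the meaning of its special atoms. The number of special atoms and the number $m$ of tracks per sort are constants.

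Let $K_x$ be a structure that, after a dummy initial state, generates all words over $\{0,1\}^m$. In parallel, it runs the automaton of each special atom on the corresponding components, and signals a violation by a separate proposition. This product has polynomial size.

Let $\pi_s$ carry the tracks of sort $s$. Replace each special atom with the statement that its violation is never signaled on the path of its sort. Prefix every atom with $\bigcirc$ to skip the dummy state. The resulting formula is fixed and has shape $P$, and it holds in $K_x$ if and only if the machine accepts $x$. ∎

## 5 Quantifiers under Temporal Operators

Lemma 5 does not require a prenex sentence, so it also yields a bound for full HyperCTL\*. Let $\varphi$ be a Boolean combination of closed quantified formulas, with negations pushed down to the propositions.

**Pieces.** The truth of a closed quantified subformula depends only on the state in which it is evaluated. As in the labeling algorithm for CTL\* [18], evaluate an innermost such subformula in every state. Replace it with a fresh proposition on the most recently quantified path, or with its value at the initial state if there is no such path, and repeat. We call the formulas evaluated in this process the *pieces* of $\varphi$.

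**Translation.** We turn each piece into a word sentence. Path variables range over paths from the state under consideration. Positions are represented by variables $I,J$ that carry exactly one mark, and each comparison of positions includes this requirement.

Let $[\chi]_{I,X}$ express that $\chi$ holds at position $I$, where $X$ is the most recently quantified path. Initially $I$ is the constant 0. The translation commutes with $\wedge$ and $\vee$. Any other quantifier-free $\chi$ becomes the atom "$\chi$ holds at $I$". In the remaining cases, put
$$[\exists\pi.\chi]_{I,X}=\exists X_\pi.\ \mathit{branch}(X_\pi,X,I)\wedge[\chi]_{I,X_\pi},$$
$$[\bigcirc\chi]_{I,X}=\exists J.\ J=I+1\wedge[\chi]_{J,X},$$
$$[\chi_1\,\mathcal U\,\chi_2]_{I,X}=\exists J.\ I\le J\wedge[\chi_2]_{J,X}\wedge\forall J'.\big(I\le J'<J\to[\chi_1]_{J',X}\big),$$
and dually for $\forall$ and $\mathcal R$. The atom $\mathit{branch}$ says that $X_\pi$ is a path that agrees with $X$ up to and including position $I$. For the constant 0, it is just $\mathit{path}(X_\pi)$. These clauses restate the semantics, and the result has polynomial size.

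**Depth.** Number the quantifiers of the word sentence from left to right. Let $G$ join variables that share an atom. Apply Definition 1, but let $G_0$ join two variables only if one is bound in the scope of the other. This defines the depth of the piece. The interaction depth of $\varphi$ is the largest depth of its pieces. For prenex formulas in which every variable occurs, this agrees with Section 2.

**Theorem 10.** For each $d\ge1$, model checking HyperCTL\* formulas of interaction depth at most $d$ is in $(d-1)$-EXPSPACE. Every CTL\* formula has interaction depth 1.

*Proof.* We first check that Lemma 2(1) holds for the new $G_0$. Variables that share an atom are nested. Hence a $G$-path that starts at $s$ and uses only vertices $\ge s$ stays within the scope of $s$. So $s\preceq t$ implies that $s$ and $t$ are adjacent in $G_0$. The case $j>0$ is unchanged.

The proof of Lemma 5 uses no other property of $G_0$. Each translated piece is a 0-sentence, so it can be evaluated as in the proof of Theorem 3(1). There are polynomially many evaluations, one per piece and state.

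Each piece of a CTL\* formula is one quantifier followed by an LTL formula. Its translation has a single variable, so $G_1$ is empty. ∎

In particular, closed prenex formulas that compare paths only within blocks can be nested arbitrarily in the manner of CTL\*, and model checking remains in PSPACE.

We do not claim that Theorem 10 is tight for each non-prenex form. The position variables contribute to the depth, and for some formulas the bounds of [3, 5] are better.

## 6 Conclusions and Open Problems

For prenex formulas, the quantifier prefix and the interaction graph determine the worst-case complexity of model checking. The height of the tower is $d(P)-1$ when the formula is part of the input, and is governed by $c(P)$ when the formula is fixed. For complete graphs both parameters equal the number of blocks. In general they can be arbitrarily far from that number and from each other.

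Two questions remain. The first is an exact classification by interaction for quantifiers under temporal operators, which would have to treat position variables more cheaply than path variables. The second concerns the Boolean structure. Our lower bound moves information between paths through unrestricted Boolean combinations of temporal formulas. Restricting these combinations may give further efficient fragments.

## References

1. B. Finkbeiner, M. N. Rabe, C. Sánchez. A temporal logic for hyperproperties. arXiv:1306.6657, 2013.
2. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
3. B. Finkbeiner, M. N. Rabe, C. Sánchez. Algorithms for model checking HyperLTL and HyperCTL\*. CAV 2015.
4. M. N. Rabe. *A Temporal Logic Approach to Information-Flow Control*. PhD thesis, Saarland University, 2016.
5. L. Bozzelli, B. Maubert, S. Pinchinat. Unifying hyper and epistemic temporal logics. FoSSaCS 2015.
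6. B. Bonakdarpour, B. Finkbeiner. The complexity of monitoring hyperproperties. CSF 2018.
7. C. Mascle, M. Zimmermann. The keys to decidable HyperLTL satisfiability: small models or very simple formulas. CSL 2020.
8. B. Finkbeiner. Logics and algorithms for hyperproperties. arXiv:2501.08063.
9. T. Sturm, M. Voigt, C. Weidenbach. Deciding first-order satisfiability when universal and existential variables are separated. LICS 2016.
10. M. Voigt. A fine-grained hierarchy of hard problems in the separated fragment. LICS 2017; arXiv:1704.02145.
11. H. Chen, V. Dalmau. Decomposing quantified conjunctive (or disjunctive) formulas. *SIAM Journal on Computing* 45(6), 2016.
12. H. Chen. The tractability frontier of graph-like first-order query sets. arXiv:1407.3429, 2014.
13. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
14. A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science* 49, 1987.
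15. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation* 115(1), 1994.
16. O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. *ACM Transactions on Computational Logic* 2(3), 2001.
17. D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. POPL 1980.
18. E. A. Emerson, C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Science of Computer Programming* 8(3), 1987.
19. M. R. Clarkson, F. B. Schneider. Hyperproperties. *Journal of Computer Security* 18(6), 2010.
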